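# Protection Placement on Planar Power Networks: A Doubly Logarithmic Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—The perfect protection problem asks for a cheapest set of injection meters, line flow meters and phasor measurement units (PMUs) whose protection rules out false data injection. On general networks of maximum degree $\Delta$, the best polynomial-time approximation ratio has order $\log\Delta$. This paper shows that on planar networks with comparable PMU costs the order is exactly $\log\log\Delta$. A randomized algorithm attains ratio $O(\log\log\Delta+\log W)$, where $W$ is the ratio of the largest to the smallest PMU cost. Meter locations and meter costs are arbitrary, and the guarantee holds for all networks excluding a fixed minor. Conversely, ratio $\frac15\ln\ln\Delta$ is NP-hard to attain on planar networks with equal PMU costs. In particular, planar networks admit no constant ratio unless P = NP.

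**Index Terms**—State estimation, false data injection attack, PMU placement, topological observability, planar graphs, approximation algorithms.

## I. Introduction

An attacker who alters meter readings consistently with the network equations can shift a state estimate without changing the residual [1]. The usual defense is to protect enough devices that the protected readings alone determine the state [2]–[4]. Sou [5] posed the minimum cost version for injections, line flows and PMUs together, using topological observability [6]. This *perfect protection problem* contains PMU placement with zero-injection buses as formulated in [7]. Reference [5] proves it NP-hard and solves it by integer programming. The present paper asks how close to the optimum a polynomial-time method can get.

For arbitrary networks the answer follows from classical results. Rank is submodular, so the greedy algorithm has ratio $1+\ln(\Delta+1)$ [8]. This is essentially optimal, because dominating set is a special case [9]. However, benchmark power networks are planar or nearly planar [10], and planar dominating set has an approximation scheme [11], even with bounded capacities and demands [12]. These schemes do not cover perfect protection, where meters carry information from a PMU over arbitrary distances. For planar power domination, which replaces the rank condition by a sequential propagation rule, an $O(\sqrt n)$ ratio is given in [13]. For planar perfect protection, to the best of our knowledge, no ratio $o(\log\Delta)$ was known and an approximation scheme had not been excluded.

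This paper closes that gap when PMU costs are comparable. The lower bound comes from an imperfect crossing: an injection meter can carry one signal across another, but information leaks between the two. The leak can be controlled for about $\log\Delta/\log\log\Delta$ superimposed planar instances. The algorithm exploits a converse. Observation of any network can be organized in logarithmically many stages, and planarity lets one random sample serve all stages at once.

Several ingredients are borrowed. The relaxation uses Wolsey's inequalities [8], separated only as needed in the manner of [14]. Sampling followed by repair is standard in geometric set cover [15]. Proposition V.2 uses the sampling method of Clarkson and Shor [16]. Proposition V.3 adapts the argument that an excluded clique minor limits the VC dimension of balls [17]. The difficulty here is that observing a bus can require many PMUs jointly, so there is no underlying set system to which those results apply.

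**Outline:** Section II states the problem and the results. Section III relates observed buses to network topology. Section IV constructs the relaxation and the stages. Section V rounds the relaxation. Section VI proves the lower bound.

## II. Problem statement

The network is a connected simple graph $G=(V,E)$ with $n\ge2$ buses and degrees at most $\Delta$, where $\Delta\ge4$. Let $N[v]$ consist of $v$ and its neighbors, and put $N[Z]=\bigcup_{v\in Z}N[v]$. In the DC model, with state $\theta$ and line susceptances $D$, the devices contribute the following rows to the measurement matrix.

- A flow meter on line $\{u,v\}$ contributes $D_{uv}(\theta_u-\theta_v)$.
- An injection meter at $v$ contributes $\sum_{u:\{u,v\}\in E}D_{uv}(\theta_v-\theta_u)$.
- A PMU at $v$ contributes $\theta_u$ for every $u\in N[v]$.

The first two kinds are called *meters*. A PMU is identified with its bus. An instance lists the available devices and their rational protection costs. Meter costs are nonnegative, and a zero-injection bus is an injection meter of cost zero. PMU costs are positive and are scaled so that $1\le c_v\le W$.

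A set of devices is a *perfect protection* if its rows have rank $n$ for almost all $D$. All ranks below are meant in this generic sense. The instance is assumed feasible, and OPT denotes the least cost of a perfect protection.

Adjoin a node $0$ and give each row a set of *admissible edges*: its line for a flow, the incident lines for an injection, and $\{u,0\}$ for the row $\theta_u$. By [6] and [5, Proposition II.1], a set of rows has rank $n$ if and only if one admissible edge can be chosen for each row so that the chosen edges connect $V\cup\{0\}$.

**Theorem II.1.** *For every fixed $h$ there is a randomized polynomial-time algorithm with the following guarantee. If $G$ has no $K_h$ minor, then with probability at least $2/3$ it returns a perfect protection of cost*
$$O(\log\log\Delta+\log W)\cdot\mathrm{OPT}.$$

Planar networks are covered by $h=5$. Throughout, implied constants depend only on $h$.

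**Theorem II.2.** *For every sufficiently large fixed $\Delta$, it is NP-hard to approximate perfect protection within $\frac15\ln\ln\Delta$ on planar networks of maximum degree at most $\Delta$. This holds even if every bus has a PMU of cost one and all available meters have cost zero.*

Together with known results, the theorems classify all minor-closed network classes.

**Corollary II.3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, let $W$ be bounded, and let $\mathcal G$ be a minor-closed class. The best ratio attainable on $\mathcal G$ in randomized polynomial time is*

1. *$1$, if $\mathcal G$ omits some planar graph;*
2. *$\Theta(\log\log\Delta)$, if $\mathcal G$ contains all planar graphs but not all graphs;*
3. *$\Theta(\log\Delta)$, if $\mathcal G$ contains all graphs.*

*Proof:* In the first case the treewidth is bounded [18]. The admissible edge condition is expressible in monadic second-order logic on the incidence graph, so the optimum is computable in polynomial time [19]. The second case is given by the theorems, and the third by [8], [9]. ∎

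## III. Observed buses and network topology

Fix a set of meters and a maximal linearly independent subset $\mathcal B$ of it. View each member of $\mathcal B$ as its support, which is $\{u,v\}$ for a flow and $N[v]$ for an injection. Let $\mathcal B[Y]$ consist of the members contained in $Y\subseteq V$. The function
$$\rho(Y)=|Y|-|\mathcal B[Y]|$$
is submodular.

For $P\subseteq V$, let $d(P)$ be the dimension of the space of states on which the meters and the rows $\theta_u$, $u\in P$, vanish. The set of buses observed from $P$ is
$$\operatorname{cl}(P)=\{u:d(P\cup\{u\})=d(P)\}.$$
A set equal to its closure is *closed*. The empty set is closed, since all meters vanish on constant states.

**Proposition III.1.** *For every $P$,*
$$d(P)=\rho(V)-\min_{Y\supseteq P}\rho(Y),$$
*and $\operatorname{cl}(P)$ is the largest minimizer.*

*Proof:* The sets of rows that can be assigned distinct admissible edges forming a forest are the independent sets of a matroid. By Section II it has the same spanning sets as the matroid of linear independence, so the two coincide. Rado's theorem [20] then gives the rank of a set $\mathcal S$ of rows as the minimum, over $\mathcal S'\subseteq\mathcal S$, of $|\mathcal S\setminus\mathcal S'|$ plus the graphic rank of all edges admissible for $\mathcal S'$.

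Apply this to $\mathcal B$ together with the rows of $P$. Adding the rows of $P$ to $\mathcal S'$ does not increase the expression, so assume they belong to it. Let $Y\cup\{0\}$ be the component of $0$ in the graph of edges admissible for $\mathcal S'$. Then $Y\supseteq P$. Each meter of $\mathcal S'$ lies in one component, and by independence any other component $C$ contains at most $|C|-1$ of them. The rank is therefore at least $|Y|+|\mathcal B|-|\mathcal B[Y]|$.

Conversely, this quantity bounds the rank from above for every $Y\supseteq P$, since rows supported in $Y$ span at most $|Y|$ dimensions. This proves the formula. It follows that $\operatorname{cl}(P)$ is the union of the minimizers, which is a minimizer by submodularity. ∎

Thus $d$ and $\operatorname{cl}$ are computable in polynomial time, and every closed $Y$ satisfies
$$d(Y)=\rho(V)-\rho(Y),\qquad \rho(Y')>\rho(Y)\quad\text{for all }Y'\supsetneq Y.\tag{1}$$
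When a closed set $F$ has been fixed, write $\langle S\rangle=\operatorname{cl}(F\cup N[S])$ for a set $S$ of PMUs.

Define $\chi_Y(w)=\mathbf 1[w\in Y]+\mathbf 1[N[w]\subseteq Y]$. A *$(Y,Y')$-leg* is a walk in $G$ at every bus of which $\chi_Y>\chi_{Y'}$.

**Proposition III.2.**

*(a) Let $Y=\langle S\rangle$, let $Y'\supseteq F$ be closed, and let $a\in Y\setminus Y'$. There is a $(Y,Y')$-leg from $a$ to some $z\in S$ with $N[z]\not\subseteq Y'$.*

*(b) If $Y_1\subseteq Y_2'$ and $Y_2\subseteq Y_1'$, then every $(Y_1,Y_1')$-leg is vertex-disjoint from every $(Y_2,Y_2')$-leg.*

*Proof:* (a) Join two buses of $Y\setminus Y'$ when they lie in a common member of $\mathcal B[Y]$, and let $C$ be the component of $a$. Suppose $q$ members of $\mathcal B[Y]$ meet $C$. They all lie in $Y'\cup C$, so (1) applied to $Y'$ gives $q<|C|$. Hence
$$\rho(Y\setminus C)=\rho(Y)-|C|+q<\rho(Y).$$
By Proposition III.1, $Y\setminus C$ does not contain $F\cup N[S]$. Thus $C$ meets $N[z]$ for some $z\in S$.

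Follow a chain in $C$ from $a$ to $N[z]$ and then move to $z$. Cross each flow meter along its line, and each injection meter $N[w]$ through $w$. Every bus $w$ visited either lies in $Y\setminus Y'$ or satisfies $N[w]\subseteq Y$ and $N[w]\not\subseteq Y'$. The walk is therefore a leg.

(b) At a common bus, $\chi_{Y_1}>\chi_{Y_1'}\ge\chi_{Y_2}>\chi_{Y_2'}\ge\chi_{Y_1}$, which is impossible. ∎

Say that a simple graph can be *routed* in $G$ if its vertices can be mapped to buses, and its edges to walks between the corresponding buses, so that edges with no common end receive vertex-disjoint walks. The next statement is the only place where the excluded minor is used. A closely related lemma appears in [21].

**Proposition III.3.** *There is an integer $\sigma=\sigma(h)\ge1$ such that every graph that can be routed in a $K_h$-minor-free network has at most $\sigma$ times as many edges as vertices.*

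*Proof:* By Mader's theorem [22], a graph with sufficiently many edges per vertex contains a subdivision of any prescribed graph. It then contains a subdivision of $K_h$ in which every path has at least three edges. Suppose this subdivision is routed.

For a branch vertex $\alpha$, let $C_\alpha$ be the union of the walks of its incident edges. Let $C_{\alpha\beta}$ be the union of the walks of the remaining edges on the path from $\alpha$ to $\beta$. All these sets are connected, and the $C_\alpha$ are pairwise disjoint. Each $C_{\alpha\beta}$ meets $C_\alpha$ and $C_\beta$ and none of the other sets. Shortest paths from $C_\alpha$ to $C_\beta$ inside $C_{\alpha\beta}$ give a $K_h$ minor. ∎

## IV. Linear programming relaxation

This section applies to arbitrary networks. Let $d_t$ be the function $d$ for the meters of cost at most $t$. Put
$$L=\lceil\log_2((\Delta+1)W)\rceil,\qquad t_j=2^{-j}W\quad(1\le j\le L).$$
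Abbreviate $d_{t_j}$ to $d_j$, with closure $\operatorname{cl}_j$. For a set $Z$ of PMUs define
$$\varphi(Z)=\sum_{j=1}^L t_j\,d_j(N[Z]),\qquad \Psi(Z)=c(Z)+\varphi(Z).$$
The function $\varphi$ is nonincreasing and supermodular. Let $Z^*$ be the set of PMUs in an optimal solution.

**Proposition IV.1.** *The inequality $\Psi(Z^*)\le2\,\mathrm{OPT}$ holds. Any $Z$ can be extended in polynomial time to a perfect protection of cost at most $\Psi(Z)+\mathrm{OPT}$.*

*Proof:* By the matroid greedy algorithm, the cheapest completion of $Z$ by meters costs $\int_0^\infty d_t(N[Z])\,dt$. The first claim follows from $t_jd_j\le2\int_{t_j/2}^{t_j}d_t\,dt$.

For the second, add PMUs to $Z$ as long as one of them lowers $d_W$. Each costs at most $W$ and lowers $d_t$ for every $t\le W$, so $c(Z)+\int_0^Wd_t(N[Z])\,dt$ does not increase. At termination, $d_t$ has its least possible value for every $t\ge W$. Now complete by meters. In terms of the original $Z$, the total cost is at most
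$$c(Z)+\int_0^W d_t(N[Z])\,dt+\int_W^\infty d_t(N[Z^*])\,dt.$$
The integral over $[t_L,W]$ is at most $\varphi(Z)$. On $[0,t_L]$ use
$$d_t(N[Z])\le d_t(\emptyset)\le d_t(N[Z^*])+(\Delta+1)|Z^*|$$
and $t_L(\Delta+1)\le1$. The terms involving $Z^*$ sum to at most OPT. ∎

Let $x\ge0$ be a vector indexed by the available PMUs, and put $\|x\|=\sum_vx_v$. A *sample of rate $\gamma$* contains a Poisson$(\gamma x_v)$ number of copies of each $v$, independently. The next proposition shows that, once the buses likely to be observed by a sample are granted, $x$ can account for at most half of the original deficiency.

**Proposition IV.2.** *Let $F\subseteq F'$ be closed. Suppose that $\Pr[u\in\langle R\rangle]<1/16$ for every $u\notin F'$, where $R$ has rate $28$. Put $r_v=d(F')-d(F'\cup N[v])$. Then*
$$\sum_vx_vr_v\le d(F)/2.$$

*Proof:* The first step represents $r_v$ by disjoint paths, following the correspondence between transversal matroids and gammoids [23]. By (1) and Hall's theorem, the members of $\mathcal B\setminus\mathcal B[F']$ can be matched to distinct buses of their supports outside $F'$. Likewise, the members of $\mathcal B[F']\setminus\mathcal B[F]$ can be matched into $F'\setminus F$.

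Let $e_u$ be the member matched to $u$, and draw an arc to $u$ from every other bus of $e_u$. Unmatched buses outside $F$ are *sources*. For $Y\supseteq F$ put
$$\partial Y=\{u\in Y\setminus F:\ u\text{ is a source or }e_u\not\subseteq Y\}.$$
Then $|\partial Y|=\rho(Y)-\rho(F)$, so
$$|\partial Y|\le d(F)\quad\text{for closed }Y\supseteq F.\tag{2}$$
If $Y\supseteq F'$, then also $|\partial Y\setminus F'|=\rho(Y)-\rho(F')$.

There are $r_v$ vertex-disjoint directed paths from sources to $N[v]$ that avoid $F'$. Indeed, suppose $S$ meets all such paths. Let $Y$ consist of $F'$, $S$ and the buses from which $N[v]$ is reachable without meeting $F'\cup S$. Then $Y\supseteq F'\cup N[v]$ and $\partial Y\setminus F'\subseteq S$. Proposition III.1 gives $|S|\ge r_v$, and Menger's theorem gives the paths. Fix such paths for every $v$.

From now on let $R,R'$ be independent samples of rate $14$. The *tail* of a path of $v$ is its longest final segment $\pi$ with $\Pr[\pi\subseteq\langle R+v\rangle]\ge1/2$. It is nonempty, and
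$$\Pr[\pi\text{ meets }\partial\langle R+v\rangle]\ge1/2.\tag{3}$$
If $\pi$ is the whole path, this event is certain, since $\pi$ starts at a source and ends in $\langle R+v\rangle$. Otherwise extend $\pi$ backward by one bus. With probability greater than $1/2$ the extension has a bus outside $\langle R+v\rangle$, and the successor of the last such bus lies in $\partial\langle R+v\rangle$.

Let $B_u$ be the set of PMUs having a tail through $u$, and put $B_X=\bigcup_{u\in X}B_u$. Conditioning on $R'$ gives
$$\Pr[\langle R\cup R'\rangle\text{ meets }X]\ge\tfrac12\Pr[R'\text{ meets }B_X].\tag{4}$$
For $u\notin F'$, the hypothesis and (4) give $1-e^{-14x(B_u)}<1/8$. Hence $x(B_u)\le1/98$. For $u\in F'$ the set $B_u$ is empty.

Call a tail $\pi$ *light* if $\Pr[R\text{ meets }B_\pi]\le1/4$, and *heavy* otherwise. Suppose $v$ has $r_v'$ light tails and $r_v''$ heavy tails.

Let $f(v,R)$ count the buses $u\in\partial\langle R+v\rangle$ with $v\in B_u$ and $R\cap B_u=\emptyset$. By (3) and the disjointness of the tails of $v$, we have $\mathbb Ef(v,R)\ge r_v'/4$. The Poisson distribution satisfies the identity
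$$\sum_v14x_v\,\mathbb Ef(v,R)=\mathbb E\sum_{v\in R}f(v,R-v),$$
where the last sum runs over copies. That sum counts each $u\in\partial\langle R\rangle$ at most once, because $R$ must have exactly one point in $B_u$. By (2), $\sum_vx_vr_v'\le\frac4{14}d(F)$.

For a heavy tail, (4) shows that $\langle R\cup R'\rangle$ meets it with probability at least $1/8$. The same set contains its first bus with probability less than $1/16$. The tail therefore meets $\partial\langle R\cup R'\rangle$ with probability at least $1/16$. Consequently,
$$\frac1{16}\sum_vx_vr_v''\le\mathbb E\sum_{u\in\partial\langle R\cup R'\rangle}x(B_u)\le\frac{d(F)}{98}.$$
The claim follows from $\frac4{14}+\frac{16}{98}<\frac12$. ∎

The relaxation has variables $0\le x_v\le1$ and $0\le y_j\le n$, objective
$$\Gamma=\sum_vc_vx_v+\sum_jt_jy_j,$$
and constraints
$$y_j+\sum_vx_v\bigl(d_j(F)-d_j(F\cup N[v])\bigr)\ge d_j(F)\qquad(F\subseteq V,\ 1\le j\le L).\tag{5}$$
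By submodularity of rank, the indicator vector of $Z^*$ with $y_j=d_j(N[Z^*])$ is feasible and has value $\Psi(Z^*)$. Only a few of the constraints will be needed.

**Proposition IV.3.** *In randomized polynomial time, with probability at least $0.9$, one can find $(x,y)$ with $\Gamma\le4\,\mathrm{OPT}$ and the following objects. For each $j$ there are $\operatorname{cl}_j$-closed sets $\emptyset=F_{j,0}\subseteq\dots\subseteq F_{j,L}$ and sets $A_{j,\ell}$, $0\le\ell<L$, such that*

*(a) $F_{j,\ell+1}=\operatorname{cl}_j(F_{j,\ell}\cup A_{j,\ell})$ and $|A_{j,\ell}|=d_j(F_{j,\ell})-d_j(F_{j,\ell+1})$;*

*(b) each $a\in A_{j,\ell}$ lies in $\operatorname{cl}_j(F_{j,\ell}\cup N[R])$ with probability at least $1/32$, for $R$ of rate $28$;*

*(c) $d_j(F_{j,\ell})\le2y_j+2^{-\ell}(\Delta+1)\|x\|$ for $0\le\ell\le L$.*

*Proof:* Given $(x,y)$, construct the sets in order of $\ell$. Polynomially many samples identify, with exponentially small error probability, a set containing every bus whose probability in (b) is at least $1/16$ and no bus whose probability is below $1/32$. Let $A_{j,\ell}$ be a minimal subset having the same closure together with $F_{j,\ell}$. This gives (a) and (b).

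Test (5) at every $F_{j,\ell}$, and accept $(x,y)$ if all tests pass. The test at $\emptyset$ then gives (c) for $\ell=0$. The test at $F_{j,\ell+1}$ and Proposition IV.2 give
$$d_j(F_{j,\ell+1})\le y_j+d_j(F_{j,\ell})/2,$$
so (c) follows by induction.

A failed test supplies a violated inequality. For a given budget on $\Gamma$, the ellipsoid method [24] therefore either reaches an accepted point or proves infeasibility, in polynomial time. Try the budgets $1,2,4,\dots$. A point is accepted at a budget of at most $2\Psi(Z^*)\le4\,\mathrm{OPT}$. ∎

## V. Rounding on minor-free networks

A bus may require many PMUs to be observed. The first proposition shows that few are still required after an independent sample has been bought. The inequality in its proof is a biased form of classical bounds for intersecting families [25], and its use resembles the fragmentation step in [26].

**Proposition V.1.** *Let $\mathcal A$ be a family of sets of PMUs closed under supersets. Let $R,R_0$ be independent samples of rates $T,2T$. The probability that $R\in\mathcal A$, while $R_0\cup X\notin\mathcal A$ for every $X\subseteq R$ with $|X|\le k$, is at most $2^{-k}$.*

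*Proof:* Let $\mu$ include each element of a finite set independently with probability $1/3$. We claim that if every member of $\mathcal C$ shares at least $k$ elements with every member of $\mathcal D$, then $\mu(\mathcal C)\mu(\mathcal D)\le4^{-k}$.

This is trivial if $k\le0$ or the ground set is empty. Otherwise fix an element. Let $p_1,q_1$ be the measures of the two families conditional on its presence, and $p_0,q_0$ those conditional on its absence. By induction, $\xi=4^kp_1q_1\le4$, and each of $p_0q_0$, $p_0q_1$, $p_1q_0$ is at most $4^{-k}$. Multiplying the last two bounds gives $4^kp_0q_0\,\xi\le1$. Hence
$$4^k\mu(\mathcal C)\mu(\mathcal D)\le\frac{\xi+4+4\min\{1,1/\xi\}}9\le1.$$

Now condition on the points of $R\cup R_0$, treating copies as distinct. Then $R$ has law $\mu$. Let $S,S'$ be two values of $R$ for which the stated event occurs. The complement of $S$ together with $S\cap S'$ contains $S'\in\mathcal A$, so $|S\cap S'|>k$. Apply the claim with both families equal to the set of such values. ∎

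With $\sigma$ from Proposition III.3, put
$$s=2\sigma+2,\qquad\delta=1/(2s^2).$$
Let $R_1,\dots,R_m$ be subsets of a set $U$ of $\nu$ PMUs. A *witness system* for a set $A$ of buses, over a closed set $F$, assigns to each $a\in A$ a set $\tau(a)\subseteq[m]$ of at least $(1-\delta)m$ indices, and *witnesses*
$$X_{a,i}\subseteq R_i,\qquad |X_{a,i}|\le k,\qquad a\in\langle X_{a,i}\rangle\qquad(i\in\tau(a)).$$
Put $X_a=\bigcup_iX_{a,i}$. Two distinct PMUs are *partners* if they lie in a common $X_a$. The next proposition shows that buying a small part of $U$ leaves each PMU with few partners.

**Proposition V.2.** *Suppose $|A|\le(\Delta+1)\nu$. Let $\Lambda=\ln(1+(\Delta+1)m^2k^2)$ and $\lambda\ge2\sigma$. There is $H\subseteq U$ with*
$$|H|=O(k^2\Lambda^2\nu/\lambda)$$
*such that the witnesses can be shrunk to a witness system over $\langle H\rangle$ in which every PMU has at most $\lambda^2$ partners.*

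*Proof:* Start with $H=\emptyset$. We enlarge $H$ and shrink the witnesses, always keeping $a\in\langle H\cup X_{a,i}\rangle$.

Order $U$. An *item* on a pair $e=\{z,z'\}$, $z<z'$, is a triple $(a,i,i')$ with $z\in X_{a,i}$ and $z'\in X_{a,i'}$. Let $n_e$ be the number of items on $e$, let $M$ be the number of partner pairs, and put
$$\Phi=\sum_e\ln(1+n_e).$$
There are at most $(e^\Lambda-1)\nu$ items, so initially $\Phi\le e^\Lambda\nu$. While $M>\lambda\nu$, concavity gives
$$\nu\le M\ln2\le\Phi\le M\Lambda,\tag{6}$$
and we perform the following round.

Independently, mark each PMU with probability $p=2\sigma/\lambda$, mark each partner pair with probability $q=\lambda\nu/M$, and choose a uniform item on each partner pair. A pair is *selected* if it and both its PMUs are marked. Let $Q$ be the union of the two witnesses of the chosen item, over all selected pairs. Then
$$\mathbb E|Q|\le2kp^2qM=8k\sigma^2\nu/\lambda=:\beta.$$
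Define $Q_e$ in the same way, using only the selected pairs disjoint from $e$. An item $(a,i,i')$ on $e=\{z,z'\}$ is *firm* if
$$a\notin\langle H\cup Q_e\cup(X_{a,i}-z)\rangle\quad\text{and}\quad a\notin\langle H\cup Q_e\cup(X_{a,i'}-z')\rangle.$$
Let $f_e$ be the probability that the chosen item on $e$ is firm. The set $Q_e$, the chosen item on $e$ and the selection of $e$ are mutually independent.

Suppose $e$ is selected and its chosen item is firm. Apply Proposition III.2(a) with
$$Y=\langle H\cup X_{a,i}\rangle,\qquad Y'=\langle H\cup Q_e\cup(X_{a,i}-z)\rangle.$$
The resulting leg from $a$ must end at $z$. In the same way there is a leg from $a$ to $z'$. Together they form a walk for $e$.

If $e,e'$ are disjoint pairs of this kind, then the witnesses chosen for $e'$ lie in $Q_e$, and conversely. Their walks are disjoint by Proposition III.2(b). These pairs thus form a graph on the marked PMUs that can be routed in $G$. Taking expectations in Proposition III.3 gives $p^2q\sum_ef_e\le\sigma p\nu$, that is,
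$$\sum_ef_e\le M/2.$$

Add $Q$ to $H$. Call $z\in X_{a,i}$ redundant if now $a\in\langle H\cup(X_{a,i}-z)\rangle$. From every witness having redundant members, delete one of them uniformly at random. Since $Q\supseteq Q_e$, each item that is not firm disappears with probability at least $1/k$.

The expected fraction of items on $e$ that are not firm is $1-f_e$. Removing a fraction $\varepsilon$ of the items on $e$ lowers $\ln(1+n_e)$ by at least $\varepsilon/2$. Hence $\Phi$ decreases in expectation by at least $M/(4k)$. For some outcome the decrease is therefore at least
$$\frac M{8k}\Bigl(1+\frac{|Q|}\beta\Bigr)\ge\frac\Phi{8k\Lambda}\Bigl(1+\frac{|Q|}\beta\Bigr).$$
Use that outcome.

Every round removes an item, so the process ends. By (6), the relative decreases of $\Phi$ before the last round sum to at most $\Lambda$, and the last is at most one. Thus $|H|\le8k\Lambda(\Lambda+1)\beta$. At the end $M\le\lambda\nu$, so at most $2\nu/\lambda$ PMUs have more than $\lambda^2$ partners. Add them to $H$ and delete them from all witnesses. ∎

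For a tuple $J$ of indices put $R_J=\bigcup_{i\in J}R_i$. The following bound does not depend on the number of buses.

**Proposition V.3.** *Suppose all witnesses of a witness system for $A$ lie in a set of at most $\kappa$ PMUs. If $J$ is uniform in $[m]^{b(s-2)}$, then*
$$\Pr[A\not\subseteq\langle R_J\rangle]\le\frac{\kappa^2}\delta(1-\delta)^b.$$

*Proof:* Call $J$ *failing* if $A\not\subseteq\langle R_J\rangle$. Suppose the density $\eta$ of failing tuples exceeds the bound. We will route $K_s$, which has more than $\sigma s$ edges, contradicting Proposition III.3.

For each failing $J$ fix $a_J\in A\setminus\langle R_J\rangle$. For $i\in\tau(a_J)$ fix a $(\langle X_{a_J,i}\rangle,\langle R_J\rangle)$-leg from $a_J$ to a PMU $z_i(J)\in X_{a_J,i}$.

Choose a uniform failing tuple $J^*$ and, independently, uniform indices $i_1,\dots,i_s\in[m]$. With probability at least $1-s\delta$, all the PMUs $z_\alpha=z_{i_\alpha}(J^*)$ are defined. When $z_\alpha,z_\beta$ are defined, let $\mathcal C_{\alpha\beta}$ be the class of failing tuples with
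$$z_{i_\alpha}(J)=z_\alpha,\qquad z_{i_\beta}(J)=z_\beta.$$
For fixed $i_\alpha,i_\beta$ there are at most $\kappa^2$ classes. The probability that $J^*$ falls in a class of density below $\delta\eta/\kappa^2$ is therefore at most $\delta$. Every other class has density greater than $(1-\delta)^b$.

Divide each tuple into $b$ blocks of length $s-2$. The blocks occurring in a class of density greater than $(1-\delta)^b$ have density greater than $1-\delta$ in $[m]^{s-2}$. The $s-2$ indices other than $i_\alpha,i_\beta$ are independent of $\mathcal C_{\alpha\beta}$. Except with probability $\delta$, they therefore form a block of some $J_{\alpha\beta}\in\mathcal C_{\alpha\beta}$.

The exceptions have total probability at most $s\delta+2\binom s2\delta=1/2$. Fix an outcome with no exception. Map the vertex $\alpha$ of $K_s$ to $z_\alpha$, and the edge $\alpha\beta$ to the union of the legs of $J_{\alpha\beta}$ with indices $i_\alpha$ and $i_\beta$. If $\{\alpha,\beta\}$ and $\{\alpha',\beta'\}$ are disjoint, then $J_{\alpha'\beta'}$ contains $i_\alpha,i_\beta$, and $J_{\alpha\beta}$ contains $i_{\alpha'},i_{\beta'}$. The two walks are disjoint by Proposition III.2(b). This routes $K_s$. ∎

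*Proof of Theorem II.1:* Put $T=28\cdot32\lceil\ln(2/\delta)\rceil$. Choose $m,k=O(L)$ with
$$e^{-\delta^2m/2}+m2^{-k}\le2^{-L}.\tag{7}$$
Put $\lambda=2\sigma WL^8$ and $\kappa=\lambda^2+1$. Choose $b=O(\log\lambda)$ with
$$\kappa^3(1-\delta)^b/\delta\le1/\lambda.\tag{8}$$
The algorithm is as follows.

1. Compute $(x,y)$ by Proposition IV.3.
2. Draw independently a sample $R_0$ of rate $2T$, samples $R_1,\dots,R_m$ of rate $T$, and a uniform $J\in[m]^{b(s-2)}$. Start with $Z=R:=R_0\cup R_J$.
3. Repeatedly add to $Z$ a PMU maximizing $(\varphi(Z)-\varphi(Z+v))/c_v$, as long as this ratio exceeds one.
4. Complete $Z$ by Proposition IV.1.

Assume Step 1 succeeds. We first show that there exists a set $Q$ of PMUs, depending on Step 2, with
$$\mathbb E\,c(Q)=O(\Gamma/L),\qquad\mathbb E\,\varphi(R\cup Q)\le3\Gamma.\tag{9}$$
The algorithm does not need to find $Q$.

Let $U$ be the set of PMUs in $R_0,\dots,R_m$, and let $\nu=|U|$. Then $\mathbb E\nu=O(L\Gamma)$. Fix a stage $(j,\ell)$, and work with $\operatorname{cl}_j$ over $F=\operatorname{cl}_j(F_{j,\ell}\cup N[R_0])$.

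By Proposition IV.3(b), each $a\in A_{j,\ell}$ lies in $\operatorname{cl}_j(F_{j,\ell}\cup N[R_i])$ with probability at least $1-\delta/2$, independently for $i=1,\dots,m$. Call $a$ *exceptional* if fewer than $(1-\delta)m$ of the $R_i$ contain a witness for it of size at most $k$. By Hoeffding's inequality, Proposition V.1 and (7), this has probability at most $2^{-L}$.

The remaining buses form a set $A$ with a witness system. Their rows are independent over $F_{j,\ell}$ by Proposition IV.3(a), and they are observed from $F_{j,\ell}\cup N[U]$. Hence $|A|\le(\Delta+1)\nu$. Apply Proposition V.2, without reference to $J$, and put $H$ into $Q$. Here $\Lambda=O(L)$, so $|H|=O(L^4\nu/\lambda)$.

For $z\in U$, let $A_z$ consist of the buses $a$ whose shrunken set $X_a$ contains $z$. All their witnesses lie in the set formed by $z$ and its partners, which has at most $\kappa$ members. If $A_z\not\subseteq\langle H\cup R_J\rangle$, put that set into $Q$. By Proposition V.3 over $\langle H\rangle$ and by (8), this adds at most $\nu/\lambda$ PMUs in expectation over $J$. A bus with $X_a=\emptyset$ already lies in $\langle H\rangle$. Thus all of $A$ is observed from $F_{j,\ell}\cup N[R\cup Q]$.

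Summing over the $L^2$ stages gives $\mathbb E\,c(Q)=O(WL^7\Gamma/\lambda)=O(\Gamma/L)$.

Let $O_j$ be the set of exceptional buses in all stages with first index $j$. Induction on $\ell$ shows that $F_{j,L}\subseteq\operatorname{cl}_j(N[R\cup Q]\cup O_j)$. Also $\sum_\ell|A_{j,\ell}|\le d_j(\emptyset)$. By Proposition IV.3(c),
$$\mathbb E\,d_j(N[R\cup Q])\le d_j(F_{j,L})+2^{-L}d_j(\emptyset)\le3y_j+2\|x\|/W.$$
Since $\sum_jt_j\le W$, this completes the proof of (9).

It remains to compare Step 3 with $Q$. If $Q$ is empty, Step 3 ends with $\Psi(Z)\le\Psi(R)$. Otherwise put $g=\varphi(Z)-\varphi(R\cup Q)$. Initially $g\le W(\Delta+1)|Q|\le2^Lc(Q)$. By supermodularity, the best ratio in Step 3 is always at least $g/c(Q)$. Define the concave increasing function
$$\omega(g)=\begin{cases}g,&g\le c(Q),\\ c(Q)\bigl(1+\ln(g/c(Q))\bigr),&g>c(Q).\end{cases}$$
Each added PMU costs at most $\omega'(g)$ times the decrease of $g$ that it causes. Hence $c(Z)+\omega(g)$ never increases. At termination $g\le c(Q)$, so $\omega(g)=g$. In both cases,
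$$\Psi(Z)\le c(R)+\varphi(R\cup Q)+(1+L)c(Q).$$
Since $\mathbb E\,c(R)=O(b\Gamma)$, (9) gives $\mathbb E\Psi(Z)=O(\log\lambda)\,\mathrm{OPT}$. Finally, $\log\lambda=O(\log\log\Delta+\log W)$. Markov's inequality and Proposition IV.1 complete the proof. ∎

## VI. Hardness on planar networks

The reduction uses the following theorem of Chlebík and Chlebíková [9]. There is a constant $C$ such that, for every sufficiently large fixed $B$, minimum dominating set in graphs of maximum degree $B$ is NP-hard to approximate within $\ln B-C\ln\ln B$.

*Proof of Theorem II.2:* View such an instance as set cover. The elements are the vertices, and the sets $S_1,\dots,S_r$ are the closed neighborhoods. Add one element belonging to every set, which does not change the optimum. Greedy coloring divides the elements into $q=B^2+2$ *levels* so that each set has at most one element of each level. Put $w_\ell=(q+1)^{q-\ell+2}$. Then
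$$\sum_{\ell'>\ell}w_{\ell'}\le w_\ell/q,\qquad5\le w_\ell/q.\tag{10}$$

*The drawing.* Represent $S_i$ by the point $(i,0)$. Within one level, number the elements $1,2,\dots$. Let $\epsilon(i)$ be the number of the element of that level in $S_i$, or zero if there is none. Give element $e$ the polygonal curve through the points $(i,e-\epsilon(i))$, $1\le i\le r$. It passes through $(i,0)$ exactly when $e\in S_i$. Distinct curves of one level are vertical translates by nonzero integers.

For an element $e$ of level $\ell$, draw $w_\ell$ trees of maximum degree three, called *strands*, within vertical distance $1/3$ of its curve. Each is a slightly shifted copy of the curve, with a short branch ending at each point $(i,0)$ for which $e\in S_i$. Put the strands in general position, so that away from these points they meet only in transversal crossings of two strands. Strands of different elements of the same level do not meet. Order all strands by level, breaking ties arbitrarily.

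*The network.* Place a bus at every leaf, branch point and crossing, and subdivide each resulting edge once. The buses at the points $(i,0)$ are *set buses*. The network is planar, and it is connected because of the added element. For fixed $B$ it has polynomial size. Set buses have degree at most $(q+1)^{q+2}$, and all other buses have degree at most four.

Every bus has a PMU of cost one. Every crossing bus has a free injection meter. Every line has a free flow meter, with two exceptions:

- At a crossing, the two lines along the later strand have no meter.
- At a set bus, only one of the incident lines has a meter.

A crossing bus is regarded as belonging to the earlier strand, and set buses belong to no strand.

Consider the states on which all meters vanish. A flow meter equates the values at its ends. At a crossing bus $v$ with neighbors $u,u'$ on the later strand, the injection equation becomes
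$$D_{uv}(\theta_u-\theta_v)+D_{u'v}(\theta_{u'}-\theta_v)=0.$$
Given $\theta_v$, each of $\theta_u,\theta_{u'}$ determines the other. Since a strand is a tree, once the earlier strands are fixed, any value at any one of its buses extends uniquely along it. Each set bus copies the value of one neighbor. These states are thus parametrized by one free value per strand.

*A cover gives a protection.* Protect all meters and the PMUs at the set buses of a cover. Every strand then has a bus whose value is forced to zero. By induction along the order of the strands, the whole state is zero. Hence OPT is at most the minimum size of a cover.

*A protection gives a cover.* Let $Z$ be the set of PMUs in a perfect protection. Let $n_\ell$ be the number of elements of level $\ell$ not covered by the sets whose buses lie in $Z$. Allow arbitrary parameters on the strands of these $n_\ell$ elements, and set all other parameters to zero. This gives a space of dimension $w_\ell n_\ell$ on which every meter vanishes.

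Its states vanish on all strands of levels below $\ell$. They also vanish on the strands of covered elements of level $\ell$, since the earlier strands crossed by such a strand belong to lower levels or to the same element. A set bus in $Z$ therefore imposes at most $\sum_{\ell'>\ell}w_{\ell'}$ independent conditions on this space. Any other PMU imposes at most five. No nonzero state may satisfy all the conditions, so (10) gives
$$w_\ell n_\ell\le|Z|\,w_\ell/q.$$
Summing over the $q$ levels shows that at most $|Z|$ elements are uncovered. Adding one set for each gives a cover of size at most $2|Z|$.

A ratio $\alpha$ for perfect protection thus gives a ratio $2\alpha$ for dominating set. Given $\Delta$, take the largest $B$ with $(B^2+3)^{B^2+4}\le\Delta$. Then $\ln\ln\Delta=(2+o(1))\ln B$, so ratio $(\frac14-o(1))\ln\ln\Delta$ is NP-hard to attain. ∎

## VII. Conclusion

For comparable PMU costs, excluding a minor lowers the approximation threshold of perfect protection from order $\log\Delta$ to order $\log\log\Delta$, and planarity lowers it no further. The upper bound allows arbitrary meter costs and includes the zero-injection PMU placement problem of [7]. The results are asymptotic, the constants are large, and no computational comparison with the integer programs of [5] is claimed.

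Two questions remain open. The bounds match when $W$ is at most a fixed power of $\log\Delta$, and it is not shown whether the term $\log W$ is needed for more widely varying PMU costs. Also, the lower bound uses line flow meters, so a better ratio may be possible on planar networks without them.
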